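# The Modified Piyavskii Algorithm in One Dimension: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The modified Piyavskii algorithm maximizes a continuous function $f$ on an interval, given $M>0$ such that $f(x)+Mx^2/2$ is convex. For a tolerance $\varepsilon>0$, Ellaia, Es-Sadek and Kasbioui compare it with a reference algorithm that knows the maximum and uses $n_{ref}$ evaluations. They state that it stops after $n_B\le 4n_{ref}+1$ evaluations, and that its upper bound is within $\varepsilon$ of the maximum after $n_C\le 2n_{ref}+1$ evaluations. We prove the stronger inequality $n_B\le 4n_{ref}-1$ by one elementary estimate and the pigeonhole principle. The stated bound on $n_C$ is false, even for smooth functions. Our argument gives $n_C\le 3n_{ref}$ instead, and equality occurs for every value of $n_{ref}$.

**Keywords:** Global Optimization; Piyavskii's Algorithm; Covering Methods

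## 1. Introduction

Let $f$ be continuous on $[a,b]$, with maximum $f^*$, and let $\varepsilon>0$. The problem is:

(P) Find $x_{opt}\in[a,b]$ and certify that $f(x_{opt})\ge f^*-\varepsilon$.

Throughout, a constant $M>0$ is given such that

$$x\mapsto f(x)+\frac M2x^2\quad\text{is convex on }[a,b]. \tag{1}$$

For $f\in C^2$, this says that $M\ge\sup(-f'')$.

Piyavskii [1] and Shubert [2] solve (P) for Lipschitz functions by always evaluating $f$ at the highest point of a saw-tooth upper bound. Danilin [3] compares the cost of this method with that of a best possible cover. Hansen, Jaumard and Lu [4] improve his estimate: if a best cover has $n$ points, then $2n+1$ evaluations give an $\varepsilon$-accurate upper bound and $4n+1$ evaluations solve (P). Brent [5] uses parabolic bounds for functions whose second derivative is bounded on one side. Ellaia, Es-Sadek and Kasbioui [6] combine these bounds with Piyavskii's selection rule, and Gokcesu and Gokcesu [7] study the cumulative regret of this combination.

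Following [4], the authors of [6] state two main results, in notation recalled in Sections 3 and 4:

$$n_C\le 2n_{ref}+1, \tag{2}$$

$$n_B\le 4n_{ref}+1. \tag{3}$$

Their abstract calls (2) the main result, and their introduction gives that name to (3). They argue for (2) by an induction with several cases. They then deduce (3) from (2), using explicit recurrences and contraction estimates for the upper bounds. We know of no other argument for (3).

**Inequality (2) cannot be reproved, because it is false.** The derivation of (3) in [6] therefore fails as well. In Section 5 we prove directly that

$$n_B\le 4n_{ref}-1\qquad\text{and}\qquad n_C\le 3n_{ref}.$$

The first inequality contains (3), under the same hypotheses. The proof needs no induction, recurrence or rate of convergence. Section 6, which that proof does not use, refutes (2) and shows that the second inequality is sharp. The Lipschitz results of [4] concern a different algorithm and are not affected.

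Several ingredients come from earlier work. Covering the domain by intervals around the evaluation points goes back to Evtushenko [8], and Baritompa [9] develops its geometry, including parabolic bounds. Bouttier, Cesari, Ducoffe and Gerchinovitz [10] count Lipschitz evaluations by showing that they are well separated, using the two facts recorded in (6) below. Ozaki and Liu [11] use a pairwise separation inequality in the same setting. The first inequality in (8) appears in another form in the proof of [6, Proposition 2], and we derive it in one line. Our new step is to set aside the points that never serve as an end of a split interval. The remaining points are separated enough to be counted by the pigeonhole principle.

## 2. Upper Bounding Parabolas

Dividing $f$ and $\varepsilon$ by $M/2$, we assume from now on that $M=2$. For $u<v$ in $[a,b]$, let

$$\Phi_{uv}(x)=\frac{(v-x)f(u)+(x-u)f(v)}{v-u}+(x-u)(v-x).$$

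By (1), $f-\Phi_{uv}$ is convex. It vanishes at $u$ and $v$, so $f\le\Phi_{uv}$ on $[u,v]$. We can write $\Phi_{uv}(x)=h-(x-p)^2$, where the *vertex* $p$ and the *height* $h$ satisfy

$$p=\frac{u+v}{2}+\frac{f(v)-f(u)}{2(v-u)},\qquad h=f(u)+(p-u)^2=f(v)+(p-v)^2. \tag{4}$$

## 3. The Modified Piyavskii Algorithm

The algorithm of [6] first evaluates $f$ at $x_1=a$ and $x_2=b$. Given $x_1,\dots,x_n$, let $\Phi_n$ be the function equal to $\Phi_{uv}$ between any two neighboring evaluation points $u<v$. Put

$$\Phi_n^*=\max_{[a,b]}\Phi_n,\qquad f_n^*=\max_{i\le n}f(x_i).$$

If $\Phi_n^*\le f_n^*+\varepsilon$, the algorithm stops. Otherwise it evaluates $f$ at any maximizer $x_{n+1}$ of $\Phi_n$.

Let $n_B$ be the total number of evaluations, and let $n_C$ be the first $n\ge2$ with $\Phi_n^*\le f^*+\varepsilon$. Clearly $n_C\le n_B$.

If the algorithm continues, then $\Phi_n^*>f_n^*$. The new point $p=x_{n+1}$ therefore lies strictly between two neighbors $u<v$ and is the vertex of $\Phi_{uv}$. We call $p$ an *inserted point*, call $u$ and $v$ its *parents*, and write $h(p)=\Phi_n^*$. By (4),

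$$h(p)=f(w)+(p-w)^2\quad\text{for each parent }w\text{ of }p. \tag{5}$$

Since $\Phi_n\ge f$ and the stopping test failed,

$$h(p)\ge f^*,\qquad h(p)>f(x)+\varepsilon\quad\text{for each }x\text{ evaluated before }p. \tag{6}$$

Note also that the neighbors of an evaluated point change only when it serves as a parent.

## 4. The Reference Algorithm

For $y,c\in[a,b]$, say that $y$ *covers* $c$ if

$$f(y)+(y-c)^2\le f^*+\varepsilon. \tag{7}$$

The points covered by $y$ form a closed interval, which contains every point of $[a,b]$ within $\sqrt\varepsilon$ of $y$. A *cover* is a finite set whose points together cover all of $[a,b]$. Let $n_{ref}$ be the least size of a cover.

**Lemma 1.** *If $y$ covers $c$, then every point between $y$ and $c$ covers $c$.*

**Proof.** The function $x\mapsto f(x)+(x-c)^2$ is convex. It is at most $f^*+\varepsilon$ at both $x=y$ and $x=c$. ∎

The following remark matches our definition with those of [6]. It is not used in the proof of Theorem 1.

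**Remark 1.** (a) The reference algorithm of [6, Section 5] starts from $c_0=a$. While $c_{k-1}<b$, it takes the rightmost point $y_k$ covering $c_{k-1}$, and then the rightmost point $c_k$ covered by $y_k$. (We replace roots beyond $b$ by $b$. Read literally, the loop in [6] may count one further root.) The $y_k$ form a cover, so there are at least $n_{ref}$ of them.

There are no more than $n_{ref}$. Indeed, in any cover some point $z$ covers both $c_{k-1}$ and a point to its right. Then $z\le y_k$. Moreover, $z$ covers no $c>c_k$, since otherwise $y_k$ would cover $c$ by Lemma 1. So the rightmost point covered by $z$ lies in $(c_{k-1},c_k]$, and different $k$ require different $z$.

(b) In [6, Section 7], the reference points include $a$ and $b$. The least size of such a set whose piecewise parabolic bound is at most $f^*+\varepsilon$ lies between $n_{ref}$ and $n_{ref}+2$.

Indeed, such a set is a cover. For $c$ between neighbors $u$ and $v$, the affine function $x\mapsto\Phi_{uv}(x)+(x-c)^2$ is at most $f^*+\varepsilon$ at $c$, and hence at $u$ or at $v$. Conversely, add $a$ and $b$ to a cover. If the bound exceeded $f^*+\varepsilon$ between neighbors $u$ and $v$, their vertex would lie in $(u,v)$ and, by (4), be covered by neither. By Lemma 1, no point of the cover would cover it.

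The upper bounds below thus hold under each of these conventions.

## 5. Efficiency of the Algorithm

**Lemma 2.** *Let $p$ be an inserted point that later serves as a parent, and let $w$ be a parent of $p$. Then neither of $p,w$ covers the other.*

**Proof.** Let $q$ be the first point having $p$ as a parent. Its other parent $u$ is a parent of $p$. Since $q$ lies between $u$ and $p$, (5) gives

$$(p-u)^2\ge(q-u)^2+(q-p)^2=2h(q)-f(u)-f(p).$$

Also $f(w)+(p-w)^2=f(u)+(p-u)^2$ by (5). Applying (6) to $q$, we obtain

$$f(p)+f(w)+(p-w)^2\ \ge\ 2h(q)\ >\ f^*+\varepsilon+\max\{f(p),f(w)\}. \tag{8}$$

Subtracting $f(w)$ shows that $p$ does not cover $w$. Subtracting $f(p)$ shows that $w$ does not cover $p$. ∎

**Theorem 1.** *Let $f$ be continuous and satisfy (1), and let $\varepsilon>0$. However ties are broken, the algorithm stops, and*

$$n_B\le 4n_{ref}-1,\qquad n_C\le 3n_{ref}.$$

**Proof.** Let $\{y_1,\dots,y_N\}$ be a cover with $N=n_{ref}$. Consider only the first $n$ evaluation points, for any finite $n$ with $2\le n\le n_B$. Let $S$ consist of $a$, $b$ and all parents of these points. Call the remaining points *leaves*.

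*We claim that $|S|\le2N$.* This is clear if $S=\{a,b\}$, so suppose that $|S|>2$. Cut the interval covered by each $y_k$ at $y_k$ into two closed parts. The $2N$ parts have union $[a,b]$. If $|S|>2N$, some part contains two points of $S$, and hence two consecutive points of $S$. By Lemma 1, the one nearer to the corresponding $y_k$ covers the other.

Let $p$ be the one evaluated later, and let $w$ be the other. Since $|S|>2$, the pair is not $\{a,b\}$, so $p$ is an inserted point. Its parents belong to $S$ and were its neighbors at a time when $w$ was already present. Hence $w$ is a parent of $p$. This contradicts Lemma 2 and proves the claim.

*The bound on $n_B$.* The neighbors of a leaf are still its parents, which lie in $S$. So each of the $|S|-1$ gaps of $S$ contains at most one leaf, and

$$n\le 2|S|-1\le 4N-1.$$

This holds for every finite $n\le n_B$. The algorithm therefore stops, with $n_B\le4N-1$.

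*The bound on $n_C$.* Take $n=n_C$, and let $p$ be a leaf with parents $u<v$. Now $h(p)>f^*+\varepsilon$, so by (5) neither $u$ nor $v$ covers $p$. Some $y_k$ covers $p$, and Lemma 1 forces $u<y_k<v$. Different leaves lie in different gaps of $S$, so there are at most $N$ leaves. Hence $n_C\le|S|+N\le3N$. ∎

## 6. A Counterexample and Sharpness

For a finite set $Z\subset[a,b]$ containing $a$ and $b$, put

$$f_Z(x)=-\min_{z\in Z}(x-z)^2.$$

Then $f_Z^*=0$, and $f_Z(x)+x^2$ is a maximum of affine functions, so (1) holds. Distance functions also serve as extremal examples for a different, Lipschitz, question in Zhao [12].

**Example 1.** Take $[a,b]=[-24,12]$, $Z=\{-24,0,12\}$ and $\varepsilon=1$. The point $-12$ covers $[-24,0]$ and the point $6$ covers $[0,12]$, so $n_{ref}\le2$. Formula (4) gives the insertions in **Table 1**.

**Table 1. The four insertions in Example 1.**

| Parents | New point $p$ | $h(p)$ | $f_Z(p)$ |
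|---|---|---|---|
| $-24,\ 12$ | $-6$ | $324$ | $-36$ |
| $-24,\ -6$ | $-16$ | $64$ | $-64$ |
| $-6,\ 12$ | $4$ | $64$ | $-16$ |
| $4,\ 12$ | $9$ | $9$ | $-9$ |

All four heights exceed $f^*+\varepsilon=1$. Hence $n_C\ge6>2n_{ref}+1$.

The example shows where the induction in [6, Proposition 4] fails. It treats each side of the first split as if it were covered by the reference points lying on that side. Here $[-6,12]$ contains one reference point, but no single point covers it. Indeed, $0$ covers neither $-6$ nor $12$, so by Lemma 1 no point covers both.

The failure of (2) is due neither to the corners of $f_Z$ nor to the way end points are counted.

**Theorem 2.** *For every $N\ge1$ there are $\varepsilon>0$ and a $C^\infty$ function $f$ on an interval, with $-f''\le M=2$, such that $n_{ref}=N$ and $n_C=3N$.*

**Proof.** Call $t_1=a,\ t_2=b,\ t_3,\dots,t_m$ a *chain* for $f$ if each $t_j$ with $j\ge3$ is the vertex of $\Phi_{uv}$ for two neighbors $u<v$ among $t_1,\dots,t_{j-1}$, lies in $(u,v)$, and has positive height. We use two facts.

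(i) If all heights of a chain exceed $f^*+\varepsilon$, then $n_C\ge m$. Indeed, once an interval of the chain appears in the run, it must be split by time $n_C$, and it can only be split at its vertex. By induction on $j$, every $t_j$ is evaluated by time $n_C$.

(ii) A chain persists under sufficiently small uniform perturbations of $f$, and its points and heights tend to the original ones as the perturbation tends to zero. This follows from the continuity of (4), since the defining inequalities are strict.

*Step 1. For each $N$, some $f_Z$ with $|Z|=N+1$ has a chain of length $3N$.*

For $N=1$, take $Z=\{a,b\}$ and the chain $a,\ b,\ (a+b)/2$. For $N\ge2$ we use induction on $[-24,12]$, with an extra requirement. The chain must have neighbors $u<0<v$ with $v<-u$, and $0$ must be the unique nearest point of $Z$ to each of $u$ and $v$. Example 1 gives the case $N=2$, with $u=-6$ and $v=4$.

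Add a small point $\eta>0$ to $Z$. As $\eta\to0$, the new function tends uniformly to the old one. By (ii) the chain persists, with neighbors $u_\eta\to u$ and $v_\eta\to v$. For small $\eta$, the new function equals $-\min\{x^2,(x-\eta)^2\}$ on $[u_\eta,v_\eta]$. For $u_\eta\le s<\eta/2<t\le v_\eta$, formula (4) gives the vertex and height of $\Phi_{st}$ as

$$p=p(s,t)=\eta\,\frac{t-\eta/2}{t-s},\qquad h=p\,(p-2s). \tag{9}$$

Put $\theta=v/(v-u)$, so that $0<\theta<1/2$. Define in turn

$$p_1=p(u_\eta,v_\eta),\qquad p_2=p(p_1,v_\eta),\qquad p_3=p(p_1,p_2).$$

Successive applications of (9) give, as $\eta\to0$,

$$\frac{p_1}{\eta}\to\theta,\qquad\frac{p_2}{\eta}\to1,\qquad\frac{p_3}{\eta}\to\frac1{2(1-\theta)}.$$

The first two limits give $p_1<\eta/2<p_2$ for small $\eta$, as these applications require. Since $2\theta<\frac1{2(1-\theta)}<1$, we also have, for small $\eta$,

$$u_\eta<0<p_1<2p_1<p_3<p_2<v_\eta .$$

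Each new point thus lies inside its interval and, by (9), has positive height. The chain has grown by three points, and its neighbors $u_\eta<0<p_1$ meet the extra requirement for small $\eta$.

*Step 2. Smoothing.* Take $Z$ and its chain from Step 1, and fix $\varepsilon>0$ smaller than every height in the chain. For $\tau>0$, use the standard smooth approximation of a maximum,

$$f(x)=\tau\log\sum_{z\in Z}e^{-(x-z)^2/\tau}.$$

The function $f(x)+x^2=\tau\log\sum_z e^{(2zx-z^2)/\tau}$ is smooth and convex. Moreover,

$$f_Z\le f\le f_Z+\tau\log(N+1).$$

In particular $f^*\ge0$, and $f^*\to0$ as $\tau\to0$. By (ii) and (i), $n_C\ge3N$ for small $\tau$.

Choose $\tau$ so that also $\tau\log(N+1)\le\varepsilon$. If $y$ is the midpoint of consecutive points $z<z'$ of $Z$ and $c\in[z,z']$, then

$$f(y)+(y-c)^2\le\tau\log(N+1)\le f^*+\varepsilon .$$

So the $N$ midpoints form a cover. By Theorem 1,

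$$3N\le n_C\le3n_{ref}\le3N,$$

and equality holds throughout. ∎

**Remark 2.** By Theorem 2, no bound $n_C\le\alpha\,n_{ref}+\beta$ with constants $\alpha<3$ and $\beta$ is valid. Thus (2) fails under every convention in Remark 1, whether or not the two initial evaluations are counted. Since $n_B\ge n_C$, the best factor in the bound on $n_B$ lies between $3$ and $4$. We do not determine it.

## REFERENCES

[1] S. A. Piyavskii, "An Algorithm for Finding the Absolute Extremum of a Function," *USSR Computational Mathematics and Mathematical Physics*, Vol. 12, No. 4, 1972, pp. 57-67.

[2] B. O. Shubert, "A Sequential Method Seeking the Global Maximum of a Function," *SIAM Journal on Numerical Analysis*, Vol. 9, No. 3, 1972, pp. 379-388.

[3] Y. M. Danilin, "Estimation of the Efficiency of an Absolute-Minimum-Finding Algorithm," *USSR Computational Mathematics and Mathematical Physics*, Vol. 11, No. 4, 1971, pp. 261-267.

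[4] P. Hansen, B. Jaumard and S. H. Lu, "On the Number of Iterations of Piyavskii's Global Optimization Algorithm," *Mathematics of Operations Research*, Vol. 16, No. 2, 1991, pp. 334-350.

[5] R. P. Brent, "Algorithms for Minimization without Derivatives," Prentice-Hall, Englewood Cliffs, 1973.

[6] R. Ellaia, M. Z. Es-Sadek and H. Kasbioui, "Modified Piyavskii's Global One-Dimensional Optimization of a Differentiable Function," *Applied Mathematics*, Vol. 3, 2012, pp. 1306-1320.

[7] K. Gokcesu and H. Gokcesu, "Cumulative Regret Analysis of the Piyavskii-Shubert Algorithm and Its Variants for Global Optimization," arXiv:2108.10859, 2021.

[8] Y. G. Evtushenko, "Numerical Methods for Finding Global Extrema (Case of a Non-Uniform Mesh)," *USSR Computational Mathematics and Mathematical Physics*, Vol. 11, No. 6, 1971, pp. 38-54.

[9] W. Baritompa, "Customizing Methods for Global Optimization: A Geometric Viewpoint," *Journal of Global Optimization*, Vol. 3, No. 2, 1993, pp. 193-212.

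[10] C. Bouttier, T. Cesari, M. Ducoffe and S. Gerchinovitz, "Regret Analysis of the Piyavskii-Shubert Algorithm for Global Lipschitz Optimization," arXiv:2002.02390, 2020.

[11] Y. Ozaki and C. Liu, "Cumulative Regret Analysis of the Piyavskii-Shubert Algorithm in Lipschitz Bandits," arXiv:2611.40477, 2026.

[12] R. Zhao, "The Instance-Dependent Price of Certified Lipschitz Optimization," arXiv:2612.00986, 2026.
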